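# The Cost of Unbiasedness in Sketching Algorithms for Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp, Yurtsever, Udell, and Cevher approximate an $m\times n$ matrix from $k$ random combinations of its columns and $\ell$ random combinations of its rows. One factor of their approximation is unbiased, but the approximation itself is not. We determine the cost of removing the bias for real matrices.

Any unbiased method that uses $d$ linear measurements, even adaptive ones, has worst-case variance at least $(mn-d)/(d-r(m+n-r))$ times the squared error of a best rank-$r$ approximation. For $k\ge r+2$ and $\ell\ge k+2$, an explicit estimator based on the original Gaussian sketch attains the square root of this factor, up to an additive term independent of $m$ and $n$. For large random inputs with a fixed limiting spectrum of sufficient rank, the estimator also comes within a factor $1+\varepsilon$ of every unbiased two-sided method when it is given $O(1/\varepsilon)$ more test vectors.

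Finally, no nonadaptive linear sketch that loses even one dimension admits an unbiased, positive-semidefinite reconstruction of all positive-semidefinite inputs.

## 1. Motivation

This paper asks how accurate a sketching algorithm for low-rank approximation can be when its output must be correct on average.

### 1.1. Approximation from a Sketch

Let $A\in\mathbb R^{m\times n}$, and write $\tau_{r+1}(A)$ for its Frobenius distance to the matrices of rank at most $r$. Tropp et al. [15] draw independent standard normal matrices $\Omega\in\mathbb R^{n\times k}$ and $\Psi\in\mathbb R^{\ell\times m}$, and they store
$$Y=A\Omega,\qquad W=\Psi A. \tag{1.1}$$
Given an orthonormal basis $Q$ for the range of $Y$, they report
$$\hat A=QX,\qquad X=(\Psi Q)^\dagger W. \tag{1.2}$$
With $k=2r+1$ and $\ell=4r+3$, the mean squared error is at most $4\tau_{r+1}^2(A)$.

Their analysis shows that $X$ is an unbiased estimator of $Q^*A$ [15, Lem. A.5]. This property does not pass to the output, because $\mathbb E\hat A=\mathbb E[QQ^*]A$.

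### 1.2. Why Remove the Bias?

Suppose that several parties sketch their own matrices independently and the reconstructions are added. If each reconstruction is unbiased, the mean squared errors add. Biases, in contrast, can accumulate coherently. For the same reason, many analyses of optimization with compressed gradients assume unbiasedness [10, 17].

The elementary estimator $Y\Omega^*/k$ is unbiased, but its variance is $(n+1)\|A\|_F^2/k$, even when $A$ has rank one. We seek an estimator that also exploits low rank:
$$\mathbb E\tilde A=A\quad\text{and}\quad \mathbb E\|\tilde A-A\|_F^2\le V\,\tau_{r+1}^2(A)\quad\text{for every }A. \tag{1.3}$$
How small can $V$ be?

### 1.3. Our Contributions

First, we prove that (1.3) requires
$$V\ge\frac{mn-d}{d-r(m+n-r)}$$
for every method that takes $d$ linear measurements (Theorem 3.1). The method may make any number of passes over the input.

Second, we construct an unbiased estimator from the sketch (1.1). When $r+2\le k\le\ell-2$ are fixed and $m,n\to\infty$, it satisfies (1.3) with
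$$V=(1+o(1))\left(\frac{k-r}{n}+\frac{\ell-r}{m}\right)^{-1}.$$
This matches the lower bound, including the constant. The estimator does not need to know $r$. Theorem 4.1 and Corollary 4.2 give nonasymptotic statements.

Third, we bound the optimal variance of two-sided sketching at a given spectrum from above and below (Theorem 5.1).

Fourth, we examine the structured approximations of [15, Sec. 5]. Symmetry is compatible with unbiasedness. Positive semidefiniteness is incompatible with it for every nonadaptive sketch that compresses at all (Theorem 6.1).

### 1.4. Limitations

We work over the real field in exact arithmetic, and we report no experiments. For a single approximation, (1.2) is usually more accurate than any unbiased method can guarantee to be. Our upper bound is sharp only when its leading term dominates, and the constant in its remainder is not optimized. Theorem 5.1 is an asymptotic statement about a random input model, and it compares only two-sided sketches.

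### 1.5. Overview of Related Work

Clarkson and Woodruff [3] proved storage lower bounds for low-rank approximation. Epperly and Webber [8] recently gave a sharp analysis of (1.2) and related methods. Neither work requires the low-rank approximation to be unbiased.

When the whole matrix is available, the unbiased low-rank approximation of least variance is known [1, 2]; see also [11, 17]. It is obtained by sampling singular components, which a sketch does not reveal.

A standard way to remove bias is to add an independent unbiased estimate of the residual. This idea underlies induced compressors [10] and Hutch++ [12]. It gives the right order in (1.3), but the resulting bound loses a constant factor (Section 4.2). XTrace and XDiag [7] use every test vector for both deflation and estimation, through a leave-one-out construction. They are the closest precedents for our estimator, which uses Stein's integration by parts [14] for that purpose.

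The case $r=0$ of our lower bound, $V\ge mn/d-1$, is folklore. We know of no earlier sharp result for $r\ge1$, and no earlier version of Theorem 6.1.

## 2. Background

### 2.1. Notation

The symbols ${}^*$ and ${}^\dagger$ denote the transpose and the pseudoinverse. We write $\|\cdot\|$ for the spectral norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. For a random scalar or matrix, $\|Z\|_{L_p}=(\mathbb E\|Z\|_F^p)^{1/p}$. The abbreviation psd means positive semidefinite. As in [15], $f(s,t)=s/(t-s-1)$.

The sizes of a two-sided sketch always satisfy
$$2\le k\le n,\qquad k+2\le\ell\le m.$$
Since $\Psi Y=W\Omega$, the sketch (1.1) amounts to $km+\ell n-k\ell$ linear measurements.

### 2.2. Measurement Schemes

A *scheme with $d$ measurements* draws a random seed independently of $A$. It evaluates $d$ linear functionals of $A$ in sequence and returns a matrix $\tilde A$. Each functional may depend on the seed and the earlier answers. The output may depend on the seed and all the answers. All these maps are jointly measurable.

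The scheme is *nonadaptive* if the functionals depend only on the seed. It is *unbiased* if $\mathbb E\tilde A=A$ for every $A$.

## 3. A Lower Bound for All Linear Measurements

Our first result also covers schemes that remove only part of the bias. Let $d_r=r(m+n-r)$, the dimension of the set of rank-$r$ matrices.

**Theorem 3.1 (Bias and Error).** *Let $0\le r<\min\{m,n\}$, $d\le mn$, and $0\le\beta<1$. Suppose that a scheme with $d$ measurements satisfies*
$$\|\mathbb E\tilde A-A\|_F\le\beta\,\tau_{r+1}(A),\qquad \mathbb E\|\tilde A-A\|_F^2\le V\tau_{r+1}^2(A)$$
*for every $A\in\mathbb R^{m\times n}$, where $V<\infty$. Then $d>d_r$, and*
$$V\ge1-p+\frac{(1-p-\beta)_+^2}{p},\qquad p:=\frac{d-d_r}{mn-d_r}.$$
*In particular, an unbiased scheme has $V\ge(mn-d)/(d-d_r)$.*

The proof appears in Appendix B.1. It uses inputs with a very large rank-$r$ part, which consumes $d_r$ measurements. The remaining measurements see a fraction $p$ of the tail, and an unbiased scheme must amplify what they see by $1/p$.

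## 4. Unbiased Approximation from the Sketch

### 4.1. The Main Algorithm

When $Y$ has rank $k$, define
$$a=\|Y^\dagger\|_F^2,\quad F=\frac{(Y^\dagger)^*}{a},\quad P=YY^\dagger,\quad S=aFF^*,\quad \Delta=I-P-S+2S^2.$$
When $W$ has rank $\ell$, define
$$b=\|W^\dagger\|_F^2,\quad F'=\frac{(W^\dagger)^*}{b},\quad P'=W^\dagger W,\quad S'=bF'^*F',\quad \Delta'=I-P'-S'+2S'^2.$$
The matrices $S$ and $S'$ are psd with unit trace, and they have the same ranges as the projectors $P$ and $P'$. Introduce the weights
$$J=\frac an+\frac bm,\qquad \theta=\frac{a}{nJ},\qquad \eta=\frac{b}{mJ}=1-\theta.$$

**Algorithm 1 (Unbiased Approximation).**

1. Compute $\hat A$ from (1.2).
2. If $\operatorname{rank}Y<k$, return $\tilde A=\hat A$.
3. Otherwise, if $\operatorname{rank}W<\ell$, return $\tilde A=(I-\Delta)\hat A+F\Omega^*W^\dagger W$.
4. Otherwise, return
$$\tilde A=(I-\Delta)\hat A+F\Omega^*\big[I-\eta(\Delta'-2\theta S'^2)\big]+\eta(\Delta+2\theta S^2)\Psi^*F'. \tag{4.1}$$

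In the cases handled by steps 2 and 3, we set $J=\infty$.

### 4.2. Intuition

One can remove the bias of $\hat A$ by adding $(I-P)\Psi^*(W-\Psi\hat A)/(\ell-k)$. This correction uses only $\ell-k$ samples of the residual. For $m=n$, $k=2r+1$, and $\ell=4r+3$, the resulting bound has leading factor $n/(r+1)$. The optimal factor is four times smaller.

To use the samples more efficiently, note that $YC\Omega^*$ is unbiased for every fixed $k\times k$ matrix $C$ of unit trace. Its variance is roughly $n\|YC\|_F^2$. The choice of $C$ that minimizes this quantity gives $YC=F$, and it suppresses the dominant singular directions.

Because this choice depends on $\Omega$, the mean changes to $\mathbb E[\Delta]A$. But $\Delta$ differs from the identity only on the range of $Y$, where $\hat A$ is already unbiased. Therefore $(I-\Delta)\hat A+F\Omega^*$ is unbiased.

The co-range sketch supplies a second estimate of the tail, and $\theta,\eta$ are inverse-variance weights for the two estimates. The terms containing $2\theta$ cancel the bias created by choosing these weights from the data.

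### 4.3. Costs

The output has rank at most $k+\ell$. Thin singular value decompositions of $Y$ and $W$ yield it in factored form with $O(\ell^2(m+n))$ arithmetic operations. The sketch and its update rule are the same as in [15].

### 4.4. A Bound for the Variance

For $0\le r\le k-2$, put
$$V_r=\left(\frac{k-r}{n}+\frac{\ell-r}{m}\right)^{-1},\qquad \gamma_r=\frac{\ell}{\sqrt{(k-r-1)(\ell-k-1)}}.$$

**Theorem 4.1 (Unbiased Approximation).** *Let $\Omega$ and $\Psi$ be independent and standard normal. Algorithm 1 is unbiased. For every $A$ and every $0\le r\le k-2$,*
$$\|\tilde A-A\|_{L_2}\le\big(\mathbb E J^{-1}\big)^{1/2}+18\gamma_r\,\tau_{r+1}(A)\le\big(\sqrt{V_r}+18\gamma_r\big)\tau_{r+1}(A).$$

The proof appears in Appendix A.

**Corollary 4.2 (Optimality among All Schemes).** *Let $0\le r\le k-2$. Let $V_\star$ be the infimum of the factors in (1.3) over all schemes, adaptive or not, with $d=km+\ell n-k\ell$ measurements. Then*
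$$\sqrt{V_r}-2\gamma_r\le\sqrt{V_\star}\le\sqrt{V_r}+18\gamma_r.$$

*Proof.* Theorem 4.1 gives the upper bound. For the lower bound, note that $mn-d=(m-\ell)(n-k)$ and
$$d-d_r=(k-r)(m-r)+(\ell-r)(n-k)\le mn/V_r.$$
Theorem 3.1 now gives $\sqrt{V_\star}\ge\sqrt{V_r}\,(1-\ell/m-k/n)$. Since $V_r\le m/(\ell-r)$, we have $\sqrt{V_r}\,\ell/m\le\sqrt{\ell/(\ell-r)}\le\gamma_r$. Likewise, $\sqrt{V_r}\,k/n\le\gamma_r$. ∎

**Remark 4.3 (Prior Work).** The estimator $(I-\Delta)\hat A+F\Omega^*$ has rank at most $k$. The proof of Theorem 4.1, with $\theta=1$ and $\eta=0$, bounds its error with $n/(k-r)$ in place of $V_r$.

Suppose that $n\le m$ and $A$ has $r$ sufficiently large singular values followed by $n-r$ equal ones. With full access to $A$, the least variance of an unbiased rank-$k$ approximation is $\frac{n-k}{k-r}\tau_{r+1}^2(A)$ [1, 2]. Thus, for fixed $k$ and $\ell$ and large $n$, one pass achieves the same leading worst-case factor as full access.

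### 4.5. Guidance on the Sketch Size

The choice $k=2r+1$, $\ell=4r+3$ from [15] gives $\gamma_r<4.1$ for all $r\ge1$. With these sizes, Algorithm 1 is asymptotically optimal whenever $r=o(\min\{m,n\})$.

We can also write
$$V_r=\frac{mn}{km+\ell n-r(m+n)}.$$
The leading worst-case term therefore depends only on the total storage. The division between $k$ and $\ell$ enters through the remainder.

## 5. The Variance at a Given Spectrum

The bound involving $V_r$ can be pessimistic when the singular values decay. For $0<\kappa<\operatorname{rank}A$, define $\lambda_\kappa(A)>0$ by
$$\sum_i\frac{\sigma_i^2(A)}{\sigma_i^2(A)+\lambda_\kappa(A)}=\kappa.$$
This ridge parameter also governs the error of random projections [5]. Set
$$\Lambda_{k,\ell}(A)=\left(\frac1{n\lambda_k(A)}+\frac1{m\lambda_\ell(A)}\right)^{-1},\qquad c_s=\frac{s+1}{s-3}.$$

An unbiased estimator can be tailored to have zero variance at any one matrix, so a lower bound must involve a family of inputs. Fix a positive diagonal matrix $\Sigma\in\mathbb R^{q\times q}$, and let
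$$A_{m,n}=\frac{G_1\Sigma G_2+\delta G_3}{\sqrt{mn}},\qquad \delta=\max\{m,n\}^{-1/4}. \tag{5.1}$$
Here $G_1,G_2,G_3$ are independent standard normal matrices of sizes $m\times q$, $q\times n$, and $m\times n$. As $m,n\to\infty$, the singular values of $A_{m,n}$ converge in probability, in the $\ell_2$ norm, to those of $\Sigma$ padded with zeros. This follows from the law of large numbers and Mirsky's inequality.

**Theorem 5.1 (Dependence on the Spectrum).** *Fix $k$, $\ell$, an integer $s\ge4$, and $\Sigma$ with $q>\ell+s$. Let $m,n\to\infty$, and average over both the input (5.1) and the sketch.*

*(a) Consider any unbiased scheme that observes only a two-sided sketch of sizes $(k,\ell)$. Its test matrices may have any joint distribution independent of the input, and it may be designed for $\Sigma$. Then*
$$\mathbb E\|\tilde A-A_{m,n}\|_F^2\ge(1-o(1))\,c_s^{-1}\Lambda_{k+s,\ell+s}(\Sigma).$$

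*(b) Algorithm 1 with sizes $(k+2s,\ell+2s)$ satisfies*
$$\mathbb E\|\tilde A-A_{m,n}\|_F^2\le(1+o(1))\,c_s\,\Lambda_{k+s,\ell+s}(\Sigma).$$

The ratio of these bounds tends to $c_s^2=1+O(1/s)$, which does not depend on $\Sigma$. The proofs appear in Appendices A.5 and B.2.

## 6. Unbiased Approximations with Convex Structure

Tropp et al. impose structure by projecting onto a convex set. Projection onto the symmetric matrices is linear, so it preserves unbiasedness for symmetric inputs and does not increase the error.

Entrywise nonnegativity is also compatible with unbiasedness. One can sample a single entry and multiply it by $mn$. No comparable construction exists for the psd cone.

**Theorem 6.1 (No Unbiased PSD Reconstruction).** *Let $n\ge2$ and $d<n(n+1)/2$. No nonadaptive scheme with $d$ measurements returns a psd matrix $\tilde A$ satisfying $\mathbb E\tilde A=A$ for every real psd $n\times n$ input $A$.*

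The theorem assumes nothing about the rank, variance, or continuity of the output. The threshold is exact, because $n(n+1)/2$ measurements determine $A$. The proof appears in Appendix B.3.

## Appendix A. Analysis of the Unbiased Approximation

If $\operatorname{rank}A<k$, then $\hat A=A$ almost surely, and Theorem 4.1 holds. We assume from now on that $\operatorname{rank}A\ge k$.

### A.1. Facts about Random Matrices

Let $G$ be an $s\times t$ standard normal matrix. If $t\ge s+2$, then $\mathbb E\|G^\dagger\|_F^2=f(s,t)$ [9]. For all $s,t$ and $u\ge0$, we have $\mathbb P\{\|G\|>\sqrt s+\sqrt t+u\}\le e^{-u^2/2}$ [4, Thm. II.13]. Integrating this bound gives
$$\big\|(\|G\|-\sqrt s-\sqrt t)_+\big\|_{L_4}\le8^{1/4}<2. \tag{A.1}$$
We also use [15, Lem. A.5], which states that
$$\mathbb E_\Psi\hat A=PA,\qquad \mathbb E_\Psi\|\hat A-PA\|_F^2=f(k,\ell)\|(I-P)A\|_F^2. \tag{A.2}$$

### A.2. Integration by Parts

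The map $Y\mapsto(Y^\dagger)^*$ is familiar from the Efron–Morris estimator [6]. We need a matrix form of its divergence.

**Lemma A.1.** *Let $w$ be a rational function such that $|w(x)|+|xw'(x)|\le C(1+1/x)$ for all $x>0$. Then*
$$\mathbb E[w(a)F\Omega^*]=\mathbb E\big[w(a)\Delta-2aw'(a)S^2\big]A.$$
*If $\operatorname{rank}A\ge\ell$, then also*
$$\mathbb E[w(b)\Psi^*F']=A\,\mathbb E\big[w(b)\Delta'-2bw'(b)S'^2\big].$$

*Proof.* Put $M=Y^*Y$ and $G=YM^{-1}=aF$. At matrices of full column rank,
$$dG=(I-P)\,dY\,M^{-1}-G\,dY^*G,\qquad da=-2\langle GM^{-1},dY\rangle.$$
For a map $Z$ from $\mathbb R^{m\times k}$ to itself, define $(\operatorname{div}Z)_{ip}=\sum_j\partial Z_{ij}/\partial Y_{pj}$. Since $GG^*=aS$ and $GM^{-1}G^*=a^2S^2$, we obtain
$$\operatorname{div}(\varphi(a)G)=a\varphi(a)(I-P-S)-2a^2\varphi'(a)S^2.$$
The choice $\varphi(x)=w(x)/x$ gives $\operatorname{div}(wF)=w\Delta-2aw'S^2$. Gaussian integration by parts and the chain rule give $\mathbb E[Z(Y)\Omega^*]=\mathbb E[\operatorname{div}Z]A$.

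It remains to justify integration by parts for $Z=wF$. We have
$$\|dG\|_F\le2a\|dY\|_F,\qquad |da|\le2a^{3/2}\|dY\|_F,\qquad \|F\|_F^2=1/a\le\|Y\|^2.$$
Thus $Z$ and its first derivatives are bounded by a polynomial in $\|Y\|$. On almost every coordinate line in $\Omega$, the function $Z$ is rational and locally bounded, so it has no real pole. The one-dimensional formula applies on each such line, and Fubini's theorem completes the argument.

The second identity follows by transposition. ∎

### A.3. Unbiasedness

Since $I-\Delta=(I-\Delta)P$, equation (A.2) and Lemma A.1 give
$$\mathbb E[(I-\Delta)\hat A]=\mathbb E[I-\Delta]A,\qquad \mathbb E[F\Omega^*]=\mathbb E[\Delta]A. \tag{A.3}$$
If $\operatorname{rank}A<\ell$, then $W^\dagger W$ is almost surely the projector onto the row space of $A$. Hence step 3 is unbiased.

Now suppose that $\operatorname{rank}A\ge\ell$. Regard $\eta$ as a function of $(a,b)$, and set
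$$\eta_1=a\partial_a\eta=-\theta\eta,\qquad \eta_2=b\partial_b\eta=\theta\eta,\qquad \eta_{12}=ab\,\partial_a\partial_b\eta.$$
These functions are bounded. Formula (4.1) reads $\tilde A=(I-\Delta)\hat A+F\Omega^*-N_1+N_2$, where
$$N_1=F\Omega^*(\eta\Delta'-2\eta_2S'^2),\qquad N_2=(\eta\Delta-2\eta_1S^2)\Psi^*F'.$$
Apply Lemma A.1 to $N_1$ conditionally on $\Psi$, with weights $\eta$ and $\eta_2$. Apply it to $N_2$ conditionally on $\Omega$, with weights $\eta$ and $\eta_1$. Both expectations equal
$$\mathbb E\big[\eta\,\Delta A\Delta'-2\eta_1S^2A\Delta'-2\eta_2\Delta AS'^2+4\eta_{12}S^2AS'^2\big].$$
They cancel, and (A.3) yields $\mathbb E\tilde A=A$.

### A.4. The Error Bound in Theorem 4.1

Fix $r\le k-2$, and abbreviate $\tau=\tau_{r+1}(A)$ and $\gamma=\gamma_r$. Split the singular value decomposition as $A=A_1+A_2$, where $A_1$ contains the first $r$ terms. Let $U\in\mathbb R^{n\times r}$ hold the corresponding right singular vectors. Then $\Omega_1=U^*\Omega$ is standard normal and independent of $A_2\Omega$.

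**Step 1: The size of $F$.** Let $Z\in\mathbb R^{k\times(k-r)}$ be an orthonormal basis for $\ker\Omega_1$. By Cauchy–Schwarz,
$$k-r=\operatorname{tr}(Y^\dagger YZZ^*)\le\sqrt a\,\|YZ\|_F.$$
Given $\Omega_1$, the matrix $YZ=A_2\Omega Z$ is centered Gaussian, and its norm has second moment $(k-r)\tau^2$. The fourth moment of the norm is at most three times the square of this number. Therefore
$$\mathbb E[a^{-1}\mid\Omega_1]\le\frac{\tau^2}{k-r},\qquad \|a^{-1/2}\|_{L_4}\le\frac{3^{1/4}\tau}{\sqrt{k-r}}. \tag{A.4}$$
If $\operatorname{rank}A\ge\ell$, the analogous bounds hold for $b$ with $\ell$ in place of $k$.

For every real $t$, we have $J^{-1}\le t^2n/a+(1-t)^2m/b$. Take expectations and minimize over $t$ to get
$$\mathbb EJ^{-1}\le\left(\frac1{n\,\mathbb Ea^{-1}}+\frac1{m\,\mathbb Eb^{-1}}\right)^{-1}\le V_r\tau^2. \tag{A.5}$$
This proves the second inequality of the theorem.

**Step 2: The term containing $\hat A$.** Following the rangefinder analysis in [9], write
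$$A=Y\Omega_1^\dagger U^*+R,\qquad R=A_2-A_2\Omega\Omega_1^\dagger U^*.$$
The two terms of $R$ are orthogonal, so $\mathbb E\|R\|_F^2=(1+f(r,k))\tau^2\le\gamma^2\tau^2$.

The eigenvalues of $\Delta$ lie in $[-1/8,1]$, and $\Delta Y=(2S-I)F$. It follows that
$$\|\Delta A\|_F\le a^{-1/2}\|\Omega_1^\dagger\|_F+\|R\|_F.$$
By (A.4), $\|\Delta A\|_{L_2}\le2\gamma\tau$.

Next, $(I-P)A=(I-P)R$ and $f(k,\ell)(1+f(r,k))\le\gamma^2$. Thus (A.2) gives $\|\hat A-PA\|_{L_2}\le\gamma\tau$. Since $(I-\Delta)\hat A-A=(I-\Delta)(\hat A-PA)-\Delta A$, we conclude that
$$\|(I-\Delta)\hat A-A\|_{L_2}\le\tfrac{25}{8}\gamma\tau. \tag{A.6}$$

**Step 3: The correction.** The other terms of (4.1) sum to
$$E=\big[\theta F\Omega^*+\eta(I-P)\Psi^*F'\big]+F\Omega^*P'K'+KP\Psi^*F',$$
where
$$K'=\eta(P'+S'-2\eta S'^2),\qquad K=\eta\big(2(1+\theta)S^2-S\big).$$
The spectra of $S$ and $S'$ lie in $[0,1]$, and $x-2x^2\le1/8$. Hence $\|K'\|\le9/8$ and $\|K\|\le(1-\theta)(1+2\theta)\le9/8$.

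The two matrices in brackets have orthogonal column spaces. Their sum has squared Frobenius norm at most $\theta^2\|\Omega\|^2/a+\eta^2\|\Psi\|^2/b$. Since $\theta^2n/a+\eta^2m/b=J^{-1}$, the triangle inequality gives
$$\|E\|_F\le J^{-1/2}+\frac{(\|\Omega\|-\sqrt n)_++\frac98\|P'\Omega\|}{\sqrt a}+\frac{(\|\Psi\|-\sqrt m)_++\frac98\|\Psi P\|}{\sqrt b}.$$
The projector $P'$ is independent of $\Omega$, and $P$ is independent of $\Psi$. By (A.1) and $\ell\ge4$, each numerator has $L_4$ norm at most $(2+\frac{27}{8})\sqrt\ell$. Hölder's inequality, (A.4), and $\ell/(k-r)\le\gamma^2$ now yield
$$\|E\|_{L_2}\le(\mathbb EJ^{-1})^{1/2}+\tfrac{43}{4}\,3^{1/4}\gamma\tau.$$
Add (A.6), and note that $\frac{25}8+\frac{43}4\,3^{1/4}<18$.

In step 3 of the algorithm, the correction is $F\Omega^*W^\dagger W$. The bound used above for $F\Omega^*P'$ applies to it. This completes the proof of Theorem 4.1. ∎

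### A.5. Proof of Theorem 5.1(b)

**Lemma A.2.** *Let $s>3$. If $s<k$, then $\mathbb Ea^{-1}\le c_s\lambda_{k-s}(A)$. If $k+s<\operatorname{rank}A$, then $\mathbb Ea\le c_s/\lambda_{k+s}(A)$. When $\operatorname{rank}A\ge\ell$, the same statements hold for $b$ and $\ell$.*

*Proof.* Let $\lambda=\lambda_\kappa(A)$, $D=(AA^*+\lambda I)^{-1}$, and $T=AA^*D=I-\lambda D$. Then $0\preceq T\preceq I$ and $\operatorname{tr}T=\kappa$. Define
$$u=\operatorname{tr}(PD)\ge0,\qquad \zeta=\operatorname{tr}((2S^2-S)T)\in[-1,1],\qquad \chi=\operatorname{tr}(S^2T)\in[0,1].$$
Multiply the first identity of Lemma A.1 on the right by $A^*D$, and take the trace. Since $FY^*=P/a$ and $\operatorname{tr}(\Delta T)=\kappa-k+\lambda u+\zeta$, we get
$$\mathbb E\big[w(a)\,u\,(a^{-1}-\lambda)\big]=\mathbb E\big[w(a)(\kappa-k+\zeta)-2aw'(a)\chi\big].$$
The left side is nonnegative whenever $w(a)$ has the sign of $a^{-1}-\lambda$.

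First choose $\kappa=k-s$ and $w(a)=a^{-1}-\lambda$. This gives $0\le-(s-3)\mathbb Ea^{-1}+(s+1)\lambda$.

Next choose $\kappa=k+s$ and $w(a)=(1-\lambda a)/(1+\varepsilon a)$ with $\varepsilon>0$. This gives
$$\big((s-3)\lambda-2\varepsilon\big)\,\mathbb E\frac{a}{1+\varepsilon a}\le s+1.$$
Let $\varepsilon\downarrow0$. The statements for $b$ follow by transposition. ∎

The matrix $A_{m,n}$ has full rank almost surely. For sizes $(k+2s,\ell+2s)$, Lemma A.2 and the argument for (A.5) give
$$\mathbb EJ^{-1}\le c_s\left(\frac1{n\,\mathbb E\lambda_{k+s}(A_{m,n})}+\frac1{m\,\mathbb E\lambda_{\ell+s}(A_{m,n})}\right)^{-1}.$$
For $\kappa<q$, convergence of the singular values implies that $\lambda_\kappa(A_{m,n})\to\lambda_\kappa(\Sigma)$ in probability. The means also converge, because $\lambda_\kappa(A_{m,n})\le\|A_{m,n}\|_F^2/\kappa$ and the right side is bounded in $L_2$.

Apply Theorem 4.1 with $r=0$. Its remainder is bounded in $L_2$, while $\Lambda_{k+s,\ell+s}(\Sigma)\to\infty$. This proves part (b). ∎

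## Appendix B. Proofs of the Lower Bounds

The first two proofs use the Cauchy–Schwarz argument behind the Cramér–Rao inequality. Conditioning a Gaussian matrix on adaptive queries is a standard device; see, for example, [13].

### B.1. Proof of Theorem 3.1

Partition a standard normal $m\times n$ matrix $G$ after its $r$th row and column. Let $\mathcal N$ be the orthogonal projector on matrix space that keeps the lower right block, and let $\mathcal T=I-\mathcal N$. Their ranks are $\nu=mn-d_r$ and $d_r$. Consider the input
$$A=t^3\begin{bmatrix}I_r&0\\0&0\end{bmatrix}+t\,\mathcal TG+\mathcal NG,\qquad t\to\infty.$$
Compare $A$ with the following matrix of rank at most $r$:
$$\begin{bmatrix}I_r\\t^{-2}G_{21}\end{bmatrix}\begin{bmatrix}t^3I_r+tG_{11}&tG_{12}\end{bmatrix}.$$
We find that $\tau_{r+1}(A)\le\|\mathcal NG\|_F+t^{-1}\|G\|_F^2$. Hence $\mathbb E\tau_{r+1}^2(A)\le\nu+o(1)$.

Each measurement is an affine function of $G$. By orthogonalizing the functionals as they arrive, and adding new ones if necessary, we may assume that they are $d$ orthonormal functionals of $G$. Let $\Pi$ project onto their span. By induction on the measurements, the law of $G$ given the seed and the answers is Gaussian with mean $\Pi G$ and covariance $I-\Pi$.

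No estimator has mean squared error below the conditional variance. Therefore
$$t^2\,\mathbb E\operatorname{tr}(\mathcal T(I-\Pi))\le\mathbb E\|\tilde A-A\|_F^2\le V\nu+o(1),$$
so $\mathbb E\operatorname{tr}(\mathcal T\Pi)\to d_r$. Let $H$ be the conditional mean of $\mathcal NG$. The law of total variance gives
$$x:=\mathbb E\|H\|_F^2=\mathbb E\operatorname{tr}(\mathcal N\Pi)\longrightarrow d-d_r=p\nu.$$
In particular, $p\ge0$.

The bias assumption implies that
$$\mathbb E\langle\mathcal N\tilde A,H\rangle=\mathbb E\langle\tilde A,\mathcal NG\rangle\ge(1-\beta)\nu-o(1).$$
Orthogonality of the conditional expectation gives
$$\mathbb E\|\mathcal N\tilde A-H\|_F^2=\mathbb E\|\mathcal N(\tilde A-A)\|_F^2-(\nu-x)\le(V-1+p)\nu+o(1).$$
Apply Cauchy–Schwarz to $\mathbb E\langle\mathcal N\tilde A-H,H\rangle$, and let $t\to\infty$. We obtain
$$(1-\beta-p)_+^2\le p\,(V-1+p).$$
Since $\beta<1$, this inequality forces $p>0$. Rearranging proves the theorem. ∎

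### B.2. Proof of Theorem 5.1(a)

Write $A=A_{m,n}$ and $\varepsilon=\delta/\sqrt{mn}$. We may assume that the mean squared error is finite. Unbiasedness gives
$$\mathbb E\langle\tilde A,G_3\rangle=\mathbb E\langle A,G_3\rangle=\varepsilon mn.$$

Condition on the seed. By orthogonal invariance of the model, we may choose bases in which the sketch is determined by the first $\ell$ rows and first $k$ columns of $A$. These form three blocks $A_{11},A_{12},A_{21}$. Reveal also the first $\ell$ rows $\Gamma_1$ of $G_1$ and the first $k$ columns $\Gamma_2$ of $G_2$. Let $H$ be the conditional mean of $G_3$ given all this information.

Given $\Gamma_1$ and $\Gamma_2$, the three blocks are independent and Gaussian. The rows of $A_{21}$ are independent and centered with covariance $C$, and the columns of $A_{12}$ are independent and centered with covariance $C'$, where
$$C=\frac{\Gamma_2^*\Sigma^2\Gamma_2}{mn}+\varepsilon^2I,\qquad C'=\frac{\Gamma_1\Sigma^2\Gamma_1^*}{mn}+\varepsilon^2I.$$
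Gaussian conditioning yields
$$H=\begin{bmatrix}(G_3)_{11}&\varepsilon C'^{-1}A_{12}\\ \varepsilon A_{21}C^{-1}&0\end{bmatrix}.$$
Consequently, $\mathbb E\langle A,H\rangle=\varepsilon(km+\ell n-k\ell)$. Since $\mathbb E\langle\tilde A,H\rangle=\mathbb E\langle\tilde A,G_3\rangle$, we get
$$\mathbb E\langle\tilde A-A,H\rangle=\varepsilon(m-\ell)(n-k).$$

Put $\Lambda=\Lambda_{k+s,\ell+s}(\Sigma)$. Lemma A.2, applied to the input $\Sigma$, gives
$$\mathbb E\|H\|_F^2\le k\ell+\delta^2\Big(m\,\mathbb E\|(\Sigma\Gamma_2)^\dagger\|_F^2+n\,\mathbb E\|(\Gamma_1\Sigma)^\dagger\|_F^2\Big)\le k\ell+\frac{\delta^2mn\,c_s}{\Lambda}.$$
By Cauchy–Schwarz,
$$\mathbb E\|\tilde A-A\|_F^2\ge\frac{(1-\ell/m)^2(1-k/n)^2}{c_s/\Lambda+k\ell/(mn\delta^2)}.$$
Finally, $\Lambda$ has order $\min\{m,n\}$, and $\delta^2\max\{m,n\}\to\infty$. The second term in the denominator is therefore negligible. ∎

### B.3. Proof of Theorem 6.1

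Suppose that such a scheme exists, and write $\Phi(A)$ for its random output. We will bound a divergent integral over the psd cone by a convergent integral over its boundary.

Work in the Euclidean space of symmetric matrices, and define
$$\mathcal K=\{A\succ0:\operatorname{tr}A\le1\},\qquad \mathcal B=\{B\succeq0:\operatorname{rank}B=n-1,\ \operatorname{tr}B\le2\}.$$
Let $\mu$ be surface measure on the boundary of the cone. For $B\in\mathcal B$, let $u=u(B)$ be a unit null vector. Then $uu^*$ is a unit normal to the boundary at $B$.

**Step 1: Outputs on the boundary.** For each $B\in\mathcal B$, the nonnegative variable $u^*\Phi(B)u$ has mean zero. By Tonelli's theorem, for almost every seed we have $\Phi(B)u=0$ for $\mu$-almost every $B$. Whenever this equation holds,
$$\Phi(B)\preceq g(B)B,\qquad g(B):=\operatorname{tr}(\Phi(B)B^\dagger). \tag{B.1}$$
Moreover, $\mathbb Eg(B)=n-1$ for each $B\in\mathcal B$.

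**Step 2: Moving to the boundary.** Fix such a seed. Since $d<n(n+1)/2$, the measurements annihilate some symmetric matrix $H\ne0$.

For $A\in\mathcal K$, let $B$ be a nearest boundary point of the cone on the line $A+\mathbb RH$. It exists because the cone contains no line. The two matrices have the same sketch, so $\Phi(A)=\Phi(B)$. The reflected point $2A-B$ also lies in the cone, so $B\preceq2A$.

The boundary points of rank below $n-1$ have surface measure zero, as do the points of $\mathcal B$ where (B.1) fails. The lines in direction $H$ through these points cover a set of volume zero. Thus, for almost every $A\in\mathcal K$, the matrix $B$ belongs to $\mathcal B$ and satisfies (B.1).

Put $t=u^*Au>0$. Then $u^*Hu\ne0$, and
$$A=B+\frac{t}{u^*Hu}H,\qquad Au=th,\qquad h:=\frac{Hu}{u^*Hu}.$$
Since $\|Au\|^2\le\|A\|\,u^*Au\le t$, we obtain
$$0<t\le\|h\|^{-2}. \tag{B.2}$$

**Step 3: An estimate along each line.** Let $y$ lie in the range of $B$, and put $x=A^{-1}y$. Then $h^*x=u^*y/t=0$.

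Write $x_0=(I-uu^*)x$. Because $h^*u=1$, we have $x=x_0-(h^*x_0)u$ and $|h^*x_0|^2\le(\|h\|^2-1)\|x_0\|^2$. Therefore
$$\|x\|^2\le\|h\|^2\|x_0\|^2\le\|h\|^2\|B^\dagger\|\,x^*Bx\le2\|h\|^2\|B^\dagger\|\,y^*A^{-1}y.$$
Sum over the columns $y$ of $B^{1/2}$, and use $\operatorname{tr}(A^{-1}B)\le2n$. Together with (B.1), this gives
$$\operatorname{tr}(\Phi(A)A^{-2})\le4n\,g(B)\,\|B^\dagger\|\,\|h\|^2. \tag{B.3}$$

**Step 4: Integration.** The map $(B,z)\mapsto B+zH$ has Jacobian $|u^*Hu|$. After the substitution $t=z\,u^*Hu$, the volume element is $d\mu(B)\,dt$. The area formula, (B.2), and (B.3) imply that
$$\int_{\mathcal K}\operatorname{tr}(\Phi(A)A^{-2})\,dA\le4n\int_{\mathcal B}g(B)\|B^\dagger\|\,d\mu(B).$$
This inequality no longer involves $H$. Average over the seed to obtain
$$\int_{\mathcal K}\operatorname{tr}(A^{-1})\,dA\le4n(n-1)\int_{\mathcal B}\|B^\dagger\|\,d\mu(B). \tag{B.4}$$

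Under Lebesgue measure, the eigenvalues $x_1>\dots>x_n$ of a real symmetric matrix have density proportional to $\prod_{i<j}(x_i-x_j)$. The left side of (B.4) therefore diverges like $\int_0 dx_n/x_n$.

The same change of variables with $H=I$ shows that, under $\mu$, the nonzero eigenvalues of $B$ have density proportional to
$$\prod_{i<j\le n-1}(x_i-x_j)\prod_{i\le n-1}x_i.$$
The last product cancels the singularity in $\|B^\dagger\|=1/x_{n-1}$, so the right side of (B.4) is finite. This contradiction proves the theorem. ∎
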